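# The Complexity of Strategic Formation Dynamics in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network formation game of Meirom, Mannor and Orda, without survivability constraints. Major players (importance $A$, link cost $c_A$) and minor players (importance $1$, link cost $c_B\ge c_A$) myopically add or remove one link at a time. With monetary transfers and $1<c_A<A$, the game is known to converge quickly if $c_A+c_B<A+1$. We show that this condition is sharp up to an additive constant $\sigma$. For all fixed parameters with $c_A+c_B\ge A+\sigma$, some initial networks converge in no playing order, others need exponentially many moves, and deciding convergence is PSPACE-hard. These networks can be reached from the empty network by improving moves.

For identical players with a sufficiently large fixed link cost, we classify all concave distance costs, including those of the bilateral Fabrikant game and the connections model. With transfers, play converges in polynomially many moves if all distances of three or more cost the same, and the three negative results hold otherwise. Without transfers, and with the Jackson–Wolinsky rule for ties, they hold as soon as distance three costs more than distance two.

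## 1. Introduction

The topology of the Internet results from contracts that Autonomous Systems (ASs) sign and cancel independently. Network formation games [2], [3], [4] describe such a system by its stable networks, in which no contract is worth changing. This description is useful to the extent that the players reach a stable network.

Meirom, Mannor and Orda [1] questioned whether the Internet ever does, and argued for a dynamic analysis. Their game has major and minor players, who may pay each other for links. For several natural rules of growth they obtained convergence in linearly many turns. In particular, with monetary transfers and $c_A+c_B<A+1$, their argument applies to every initial network. This leaves open what happens from a general network when links are more expensive.

There are reasons to hope for convergence there too. All links are available, all players agree on the importance of each destination, and with transfers every move improves the joint welfare of the pair that makes it.

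Single-link dynamics were introduced by Watts [5] and by Jackson and Watts [6], who related the absence of cycles to potential functions [7]. Bloch and Jackson [8] studied transfers. The closest negative results we know are those of Kawald and Lenzner [9]. They found improving cycles in several variants of the Fabrikant game, including a bilateral one in which a player may change several links at once, and instances from which no stable network can be reached. Their simulations nevertheless converged in linearly many steps.

Hardness of predicting dynamics is known for graphical games and BGP [10] and for locally stable matchings [11]. There, the instance is written into individual preferences or an underlying graph. Our games have neither: the parameters are constants, and the instance is carried entirely by links that the players are free to cancel.

We call a game *intractable* if some initial networks converge in no playing order, others need exponentially many moves in every order, and deciding convergence is PSPACE-hard. Throughout, moves are myopic and concern one link, and there are no survivability constraints. Our contributions are the following:

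- With transfers, $1<c_A<A$ and $c_A\le c_B$, the game of [1] is intractable whenever $c_A+c_B\ge A+\sigma$, where $\sigma$ is an absolute constant. This holds for any fixed number of major players (Theorem 13). The networks we construct are reachable from the empty network (Proposition 14).
- With transfers, we find a potential function that is valid as long as the diameter is at most three and every major player is within two hops of everyone (Theorem 15). Our intractable networks satisfy the second condition and have diameter at most four.
- Without transfers, and with ties resolved as in [4], the game is intractable for every sufficiently large fixed $c_B$, already at diameter three (Theorem 12).
- These results extend to general distance costs. For identical players with a sufficiently large link cost, they classify all concave distance costs, with and without transfers (Corollary 16).

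Section 2 presents the model. Section 3 constructs the networks and evaluates their links, and Section 4 derives the dynamic results. Section 5 concludes. A lemma on threshold circuits is proved in the Appendix.

## 2. Model

There are $N$ players, divided into *major* players $T_A$ and *minor* players $T_B$. A major player $u$ has importance $\omega_u=A>1$ and link cost $c_u=c_A$. A minor player has $\omega_u=1$ and $c_u=c_B$. We assume $1<c_A\le c_B$. The players are *identical* if $T_A=\emptyset$. A network is an undirected graph on the players, and $d(u,v)$ is the hop distance.

### 2.1 Basic model

The cost of player $u$ is
$$C(u)=c_u\deg(u)+\sum_{v\ne u}\omega_v\,f(d(u,v)).$$
The *distance cost* $f$ is nondecreasing on $\{1,2,\dots,\infty\}$, finite on the integers, and normalized by $f(2)-f(1)=1$. We write
$$a=f(3)-f(2),\qquad b=f(4)-f(3).$$

The choice $f(d)=d$ gives the game of [1] and, for identical players, the bilateral Fabrikant game [3]. The choice $f(d)=-\delta^d/(\delta-\delta^2)$, with $0<\delta<1$, gives the connections model [4], where $a=\delta$ and $b=\delta^2$.

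The *gain* $\Gamma_u(uv)$ is the distance term of $C(u)$ without the link $uv$, minus the same term with the link. It does not depend on whether $uv$ is currently present. Players that are unreachable in both networks contribute zero.

**Definition 1** (basic model [4], [6]). Adding $uv$ is an *improving move* if $\Gamma_u(uv)\ge c_u$ and $\Gamma_v(uv)\ge c_v$, with at least one strict inequality. Removing $uv$ is an improving move if $\Gamma_u(uv)<c_u$ or $\Gamma_v(uv)<c_v$.

### 2.2 Utility transfer

When the endpoints can compensate each other, only the *value* $V(uv)=\Gamma_u(uv)+\Gamma_v(uv)$ of a link matters.

**Definition 2** (monetary transfers [1], [8]). Adding $uv$ is an improving move if $V(uv)>c_u+c_v$. Removing it is an improving move if $V(uv)<c_u+c_v$.

In either model, a network is *stable* if it admits no improving move.

## 3. Static Analysis

We construct networks in which designated links behave like logic gates. The difficulty lies with all the other pairs. In every state of the gates, each remaining link must be worth keeping, and no other missing link may be worth adding.

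### 3.1 Circuits and witnesses

Let $\Delta$ be the absolute constant provided by Lemma 17 in the Appendix.

**Definition 3.** A *circuit* is a finite set of gates. Each gate $g$ has a set $I(g)$ of other gates as inputs, and an integer threshold $1\le\theta_g\le|I(g)|$. A gate has at most $\Delta$ inputs and is an input of at most $\Delta$ gates.

In a *state*, each gate is on or off. Let $\mathrm{off}(g)$ be the number of inputs of $g$ that are off. Gate $g$ is *excited* if it is off and $\mathrm{off}(g)\ge\theta_g$, or if it is on and $\mathrm{off}(g)<\theta_g$.

**Definition 4.** A *realization* of a circuit consists of a set of *fixed links* and, for each gate $g$, a further pair $x_gz_g$, called a *switch*. A state is represented by the fixed links together with the switches of the gates that are on. We require that, in every state, the improving moves are exactly the flips of the switches of excited gates.

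We certify fixed links as follows. A player $w\ne u$ is a *witness for $u$* on the link $uv$ if $w$ is not adjacent to $u$ and their only common neighbor is $v$. Removing $uv$ raises $d(u,w)$ from two to at least three. Hence
$$\Gamma_u(uv)\ \ge\ \omega_v+a\cdot\#\{\text{witnesses for }u\}.\tag{1}$$

### 3.2 The hub graph

Both constructions use a lift of a complete graph (see [12]). Let $k$ be a prime. A *fiber* $e$ consists of $k$ players $(e,t)$, $t\in\mathbb Z_k$, called *hubs*; $t$ is the *index* of the hub. Every two fibers are joined by a perfect matching.

We start from a set of *main* fibers with prescribed matchings, and a list of $L\ge9$ *patterns*, indexed by $\ell\in\mathbb Z_L$. Pattern $\ell$ assigns a permutation $\pi^\ell_e$ of $\mathbb Z_k$ to each main fiber $e$. For each pattern we add a *block* of $k$ *auxiliary* fibers $[\ell,j]$, $j\in\mathbb Z_k$, with the following links:

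- The main hub $(e,t)$ is joined to hub $\pi^\ell_e(t)$ of every fiber in block $\ell$.
- Hub $t$ of $[\ell,i]$ is joined to hub $t+ij$ of $[\ell+1,j]$ and to hub $t+j$ of $[\ell+3,j]$.
- In all other pairs of auxiliary fibers, hubs of equal index are joined.

The patterns let us choose which main hubs have a common neighbor. The next lemma shows that the auxiliary hubs create no new distant pairs.

**Lemma 5.** (a) An auxiliary hub has a common neighbor with every hub outside its fiber. (b) For every hub there is a block in whose $k$ fibers its neighbors all have the same index.

*Proof.* (a) Let $u$ be hub $t$ of $[\ell,i]$, and let $v$ lie in another fiber.

If $v$ is hub $t'$ of $[\ell,i']$, solve $t+ij=t'+i'j$ for $j$. This gives a common neighbor in $[\ell+1,j]$.

Suppose that $v$ is a main hub, or lies in a block $\ell'$ with $\ell'-\ell\notin\{0,2,3,4\}$. Then the index of its neighbor in $[\ell+3,j]$ does not depend on $j$. The neighbor of $u$ there has index $t+j$, so the two coincide for some $j$.

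Finally, if $\ell'-\ell\in\{2,3,4\}$, then $\ell-\ell'\notin\{0,2,3,4\}$ because $L\ge9$. Exchange the roles of $u$ and $v$.

(b) For a main hub take any block. For a hub in block $\ell$ take block $\ell+2$. ∎

### 3.3 Basic model

Without transfers, a fixed link needs witnesses at both ends, but one endpoint suffices to refuse a new link. To supply witnesses we use an affine plane whose parallel classes are cliques, as in the equilibria of Albers et al. [13].

**Proposition 6.** Assume $a>0$ and $c_B\ge1+a(\Delta+1)$, and fix $|T_A|$. In the basic model, every circuit has a realization of diameter at most three in every state. It is computable in polynomial time, and its number of players is linear in the number of gates.

*Proof.* Let $Q$ be the least integer with $1+aQ\ge c_B$, so that $Q>\Delta$. Choose a prime $k\ge\max\{Q+2,7,|T_A|\}$.

*Main fibers.* Each gate $g$ has a fiber, also denoted $g$, and $Q+1$ *ballast* fibers. Set $x_g=(g,0)$ and $z_g=(g,1)$. The matching between $g$ and each of its ballast fibers is the permutation $(0\;2)(1\;3)$. All other matchings between main fibers are the identity. We declare the following pairs *far*:

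- $x_g$ and $z_h$, for every $h\in I(g)$;
- $x_g$ and $(e,3)$, for $Q-\theta_g$ of the ballast fibers $e$ of $g$;
- $z_g$ and $(e,2)$, for all $Q+1$ ballast fibers $e$ of $g$.

A far pair has one index in $\{0,2\}$ and one in $\{1,3\}$. The main matchings preserve these two sets, so they create no path between the members of a far pair.

*Patterns.* Take one pattern for each main hub $u=(e,t)$ and each $t'\in\mathbb Z_k$. Choose $r\notin\{0,1,2,3,t,t'\}$ and let $\pi_e$ be the transposition $(t\;r)$. For $e'\ne e$, let $\pi_{e'}$ be the identity if $(e',t')$ is far from $u$, and $(t'\;r)$ otherwise.

In the resulting block, the main neighbors of a hub of index $r$ are $u$, the hubs $(e',t')$ with $e'\ne e$ that are not far from $u$, and some hubs of index $r$. The main neighbors of a hub of index $i\ne r$ have index $i$ or $r$. So no far pair acquires a common neighbor, while every other pair of main hubs in distinct fibers does.

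*Clients and trunks.* Every fiber $e$, main or auxiliary, receives $k$ *clients* $e^j$, $j\in\mathbb Z_k$, each adjacent to all hubs of $e$. Fix a surjection $\lambda$ from the set of fibers onto $\mathbb Z_k$. Add $k^2$ *trunks* $(p,q)\in\mathbb Z_k^2$. Trunk $(p,q)$ is adjacent to the client $e^{p\lambda(e)+q}$ of each fiber $e$, and to the *parallel* trunks $(p,q')$, $q'\ne q$. The major players are $|T_A|$ of the trunks $(0,q)$.

*Distances.* Two non-parallel trunks share a client. A trunk reaches every other client through a parallel trunk, and every hub through a client. Hence trunks are within two hops of everyone.

A hub is within two hops of every client, through the matchings. Hubs of one fiber share a client. By Lemma 5 and the choice of patterns, a hub is therefore within two hops of every hub that is not far from it.

It follows that the diameter is at most three, and that only far pairs and pairs of clients can be at distance three. For a missing link $uv$ we obtain
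$$\Gamma_u(uv)=\omega_v+a\cdot\#\{w:\ d(v,w)\le1,\ d(u,w)=3\}.\tag{2}$$

*Fixed links are kept.* In every state, the following players are witnesses for $u$ on a fixed link $uv$.

| $u$ | $v$ | Witnesses |
|---|---|---|
| hub | hub | the $k$ clients adjacent to $v$ |
| hub | client | the $k$ trunks adjacent to $v$ |
| client | hub | the hubs adjacent to $v$ in other fibers |
| client | trunk | the $k-1$ trunks parallel to $v$ |
| trunk | client | the $k$ hubs adjacent to $v$ |
| trunk | trunk | the clients adjacent to $v$ |

Indeed, a hub has one neighbor in each other fiber, a trunk has one client in each fiber, and a client has one trunk in each parallel class. Every row provides at least $Q+1$ witnesses. By (1), both endpoints gain more than $c_B$.

*Other links are refused.* Let $uv$ be neither a fixed link nor a switch. If one endpoint is major, then the other is minor, and the major endpoint gains $1<c_A$. Otherwise, up to exchanging $u$ and $v$, one of the following cases holds.

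1. $u$ is a trunk, or a hub that is not an endpoint of a switch. Then at most one player is at distance three from $u$.
2. Both endpoints are clients. Then only $w=v$ can count in (2).
3. $u\in\{x_g,z_g\}$ and $v$ is a client. Then at most one player counts, since $u$ has at most one far partner in each fiber.
4. $u\in\{x_g,z_g\}$ and $v\in\{x_h,z_h\}$ with $h\ne g$. Then $v$ is adjacent to none of the ballast partners of $u$, and $u$ has at most $\Delta$ other far partners.

In each case $\Gamma_u(uv)\le1+a\Delta<c_B$.

*Switches.* Consider the network without $x_gz_g$. The $Q+1$ ballast partners of $z_g$ are adjacent to $x_g$ and at distance three from $z_g$. Thus $z_g$ always gains more than $c_B$.

All far partners of $x_g$ are adjacent to $z_g$. The ballast partners are at distance three from $x_g$. A partner $z_h$ is at distance two exactly when switch $h$ is present, through $x_h$. By (2),
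$$\Gamma_{x_g}(x_gz_g)=1+a\,(Q-\theta_g+\mathrm{off}(g)).$$
This is at least $c_B$ if and only if $\mathrm{off}(g)\ge\theta_g$.

The construction is explicit, and uses a bounded number of main fibers and patterns per gate. ∎

A tie can occur in this construction only if $(c_B-1)/a$ is an integer. For all other costs, the proposition also holds under the rule of [1], which requires both endpoints to gain strictly.

### 3.4 Monetary transfers

With transfers the previous construction is no longer protected by refusals, since a player with much to gain can pay for consent. Moreover, Theorem 15 below shows that networks with the distances just described cannot cycle. We therefore let one switch influence another by being the *middle* link of a three-hop path.

Assume $a,b>0$, and set
$$Q=2c_B/a,\qquad k=41,\qquad m=\lfloor a/b\rfloor+1.$$
In this subsection, $O(1)$ denotes a quantity bounded in terms of $a$ and $b$ alone, and $Q$ is assumed large in terms of $a$ and $b$.

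**Sites.** Each gate $g$ has two players $x_g,z_g$. For each pair $(h,g)$ with $h\in I(g)$, add the fixed link $x_hx_g$ and $m$ *sensors*, each linked to $z_h$ and to $z_g$. The players $x_g$, $z_g$ and the sensors are the *sites*. Each site is adjacent to $O(1)$ sites.

**Ports.** Site $v$ owns $n_v$ main fibers $v_1,\dots,v_{n_v}$, and is linked to hub $0$ of each. These hubs are its *ports*. For a sensor, $n_v=2k$. For $v=x_g$, it is the least multiple $n_x$ of $k$ with $n_x\ge0.6Q$. For $v=z_g$, it is the least multiple $n_z$ of $k$ with $n_z\ge1.2Q$.

**Matchings.** By default, hub $t$ of $v_i$ is matched to hub $t+j-i$ of $w_j$, where possibly $v=w$. So the ports in $v_i$ and $w_j$ are adjacent exactly when $i\equiv j\pmod k$.

To *hide* the first $\tau$ ports of $w$ from $v$, replace the matching from $v_i$ to $w_j$ by $t\mapsto t+1$ whenever $j\le\tau$ and $i\equiv j$. If $\tau=n_w$, no port of $v$ is adjacent to a port of $w$. We then call $v$ and $w$ *separated*, and regard the ports of each as hidden from the other. We make the following changes, once for each pair:

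- Every two sites joined by a fixed link are separated.
- Site $x_g$ is separated from every sensor of a pair $(h,g)$.
- The first $\tau_g$ ports of $z_g$ are hidden from $x_g$, where $0\le\tau_g\le n_z-k$ is chosen later.

**Patterns.** All patterns are shifts, $\pi_e(t)=t+\rho(e)$, obtained by modifying $\rho(v_i)=i \bmod k$.

- (P1) For each main fiber $e$ and each $r\in\mathbb Z_k$, take the pattern in which $\rho(e)$ is changed to $r$.
- (P2) For each main fiber $v_i$, take $\lfloor Q\rfloor+1$ copies of the pattern in which $\rho(v_j)$ is changed to $i+1$ for all $j\equiv i$, $j\ne i$.

**Clients and major players.** Every fiber receives $s=\lceil0.6Q\rceil$ clients, each adjacent to all its hubs. The major players are additional players and form a clique. Each is adjacent to one hub of every fiber: hub $j$ of $[\ell,j]$, hub $0$ of $v_1$, and hub $1$ of $v_i$ for $i>1$.

The next lemma describes the distances in this network.

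**Lemma 7.** In every state of the switches:

(a) A hub is adjacent to at most $2n_v/k$ ports of a site $v$. Every hub that is not hidden from $v$ is within two hops of $v$.

(b) Every hub is within two hops of all hubs and clients. Every major player is within two hops of everyone.

(c) All distances are at most three, except possibly those between $x_g$ and the sensors of the pairs $(h,g)$. When switch $g$ is absent, such a distance is three if switch $h$ is present, and four otherwise.

*Proof.* (a) In every pattern, $\rho$ takes each value on the fibers of $v$ at least once and at most $2n_v/k$ times. This settles the auxiliary hubs.

Now consider hub $t$ of a main fiber $w_j$. It can be adjacent to the port in $v_i$ only if $i\equiv j-t$ or $i\equiv j$, which gives the upper bound. If $t\ne0$, the matchings with $i\equiv j-t$ are unchanged, so the hub is adjacent to a port of $v$. If $t=0$ and the hub is neither a port of $v$ nor hidden from $v$, some matching with $i\equiv j$ is unchanged. For $v=z_g$ and $w=x_g$, this uses $\tau_g\le n_z-k$.

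(b) Hubs of one fiber share a client. Main hubs in distinct fibers have a common neighbor by (P1), and Lemma 5(a) covers the remaining pairs of hubs. A hub reaches the clients of other fibers through the matchings.

A major player is adjacent to a hub of every fiber and to a port of every site, so it is within two hops of all clients and sites. Given a hub, take a block $\ell$ in which all its neighbors have index $t$, by Lemma 5(b). Hub $t$ of $[\ell,t]$ is then a common neighbor of this hub and the major player.

(c) Every client and site is adjacent to a hub. By (b), it is within three hops of all hubs and clients, and within four hops of all sites. Two sites that are not separated have adjacent ports. Separated sites are adjacent, apart from the stated exceptions.

Let $y$ be a sensor of $(h,g)$, and let switch $g$ be absent. The neighbors of $x_g$ are its ports and some sites $x_{g'}$, including $x_h$. The neighbors of $y$ are its ports, $z_h$ and $z_g$. These sets are disjoint, and the only possible link between them is $x_hz_h$. ∎

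We can now evaluate all pairs other than the switches.

**Lemma 8.** There is a constant $\sigma=\sigma(a,b)$ with the following property. Suppose that either
$$T_A=\emptyset\ \text{ and }\ c_B\ge\sigma,\qquad\text{or}\qquad c_A<A\ \text{ and }\ c_A+c_B\ge A+\sigma.\tag{3}$$
Then, in every state:

(a) Every fixed link satisfies $V(uv)>c_u+c_v$.

(b) Every pair that is neither a fixed link nor a switch satisfies $V(uv)<c_u+c_v$. This remains true if further links are added, at most two at each player.

*Proof.* Both alternatives in (3) give $c_B\ge\sigma$, so $Q$ is as large as we need. Recall that $aQ=2c_B$.

(a) We apply (1) to each kind of link.

- *Hub–hub.* The $s$ clients of either endpoint are witnesses for the other, so $V\ge2as>aQ$.
- *Client–hub.* The hubs adjacent to the hub are witnesses for the client. There are more than $Q$ of them.
- *Site–port.* Let the port lie in $v_i$. In the corresponding blocks of (P2), the hubs of index $i$ are adjacent to no other port of $v$. They provide more than $Q$ witnesses for $v$.
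- *Site–site.* The endpoints are separated, so the ports of either are witnesses for the other. Thus $V\ge a(n_u+n_v)\ge1.2aQ$.
- *Major–hub.* The clients of the hub are witnesses for the major player, so $V\ge A+as>c_A+c_B$.
- *Major–major.* Here $V\ge2A>2c_A$.

(b) Work in the network without $uv$. Let $R(u,v)$ be the number of neighbors of $v$ at distance at least three from $u$. The link can shorten the distance from $u$ only to $v$, to these neighbors, and to players at distance four from $u$. By Lemma 7, there are $O(1)$ players of the last kind, and major players are within two hops of $u$. Hence
$$\Gamma_u(uv)\le\omega_v+aR(u,v)+O(1).\tag{4}$$

Sites contribute $O(1)$ to $R(u,v)$, and major players contribute nothing. Clients contribute only if $v$ is a hub and $u$ is a client or a site.

A hub contributes only if $u$ is a site and the hub is a hidden port of a site not adjacent to $u$. For $u=x_g$, these hubs are $O(1)$ ports of sensors and at most $\tau_g$ ports of $z_g$. For a sensor of $(h,g)$, they are the ports of $x_g$. For $u=z_g$ there are none.

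A client or a major player is adjacent to at most one port of each site, and $uv$ is not a switch. Therefore $R(u,v)=O(1)$, except in two cases:

1. $v$ is a hub and $u$ is a client or a site. Then $R(u,v)\le s+2n_z/k+O(1)\le0.7Q+O(1)$, by Lemma 7(a).
2. $u$ is a sensor of $(h,g)$ and $v=x_g$. Then $R(u,v)\le0.6Q+O(1)$.

In both cases $R(v,u)=O(1)$ and both endpoints are minor. So (4) gives $V(uv)\le1.4c_B+O(1)$ for two minor players, and $V(uv)\le A+O(1)$ for a major and a minor player. For large $\sigma$, these are below $2c_B$ and $c_A+c_B$, respectively.

Further links only shorten distances. If there are at most two at each player, they increase $R(u,v)$ by at most two, so the same bounds hold with a larger $O(1)$. ∎

It remains to choose the numbers $\tau_g$, which place each switch at its threshold.

**Proposition 9.** Assume $a,b>0$ and (3), and fix $|T_A|$. With monetary transfers, every circuit has a realization of diameter at most four in every state. It is computable in polynomial time, and its number of players is linear in the number of gates.

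*Proof.* Consider the network without $x_gz_g$. There, $x_g$ has no common neighbor with $z_g$ or with any sensor, and $z_g$ has none with any $x_h$. By Lemma 7, adding the switch produces exactly the following gains:

- Each endpoint gains $1+a$ on the other.
- $z_g$ gains $a$ on each site adjacent to $x_g$.
- $x_g$ gains $a$ on each of the $\tau_g$ hidden ports of $z_g$.
- $x_g$ gains $a$ on each sensor adjacent to $z_g$.
- $x_g$ gains a further $b$ on each of the $m\cdot\mathrm{off}(g)$ sensors at distance four.

Consequently,
$$V(x_gz_g)=a\tau_g+\kappa_g+bm\cdot\mathrm{off}(g),$$
where $\kappa_g=O(1)$ depends neither on the state nor on the numbers $\tau_h$. Since $bm>a$, there is an integer $\tau_g$ with
$$bm(\theta_g-1)<2c_B-\kappa_g-a\tau_g<bm\,\theta_g.$$
It satisfies $\tau_g=Q-O(1)$. We take $\sigma$ large enough that this implies $0\le\tau_g\le n_z-k$.

The value of the switch now exceeds $2c_B$ when $\mathrm{off}(g)\ge\theta_g$, and is below $2c_B$ otherwise. Lemma 8 excludes all other moves. For fixed parameters, each gate accounts for a bounded number of sites, fibers and patterns, and $\tau_g$ can be read from a finite table. ∎

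## 4. Dynamic Analysis

### 4.1 Setup & Definitions

A *run* is a maximal sequence of improving moves, so a run is finite exactly when it ends in a stable network. A network is *forced* if every network reachable from it admits at most one improving move.

A forced network has a single run. This run is followed under every playing order that does not postpone the available move forever, and under every division of a link's surplus. This includes random meetings [5], and turns in which each move must be improving (Dynamic Rule #2b of [1]).

**Definition 10.** Fix $f$, $A$, $c_A$, $c_B$ and $|T_A|$, and let $|T_B|$ vary. The game is *intractable* if all of the following hold:

(a) There are arbitrarily large forced networks whose run is infinite.

(b) For infinitely many $N$, there is a forced network whose run is finite and has $2^{\Omega(N)}$ moves.

(c) It is PSPACE-hard to decide whether a stable network can be reached from a given network, even if that network is forced.

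The run in (a) enters a *closed cycle* in the sense of [6]. For rational parameters in the game of [1] or the connections model, the problem in (c) belongs to PSPACE, since a run can be guessed one move at a time. In these cases it is PSPACE-complete.

**Lemma 11.** Suppose that every circuit has a realization that is computable in polynomial time and has linearly many players. Then the game is intractable.

*Proof.* Realize the circuits of Lemma 17 in their initial states. At most one gate is excited at any time, so these networks are forced. An input of length $n$ gives $O(n)$ players. The run is infinite if the machine of Lemma 17 does not halt. Otherwise it is finite and has at least $2^n$ moves. The halting problem of this machine is PSPACE-complete, and both outcomes occur for arbitrarily long inputs. ∎

### 4.2 Basic Model - Results

Without transfers, it is enough that the players prefer two hops to three.

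**Theorem 12.** Assume $a>0$ and $c_B\ge1+a(\Delta+1)$. The basic model is intractable for every $A>1$, every $1<c_A\le c_B$ and every $|T_A|\ge0$. This holds even for runs along which the diameter is at most three.

*Proof.* Combine Proposition 6 and Lemma 11. ∎

### 4.3 Monetary Transfers Dynamics

Our main result locates the boundary of guaranteed convergence up to an additive constant. Its first part is the argument of [1], included for comparison. In a *turn*, a player makes improving moves on its own links until none is left.

**Theorem 13.** Allow monetary transfers and assume $a,b>0$. There is a constant $\sigma=\sigma(a,b)$ such that the following hold whenever $1<c_A<A$ and $c_A\le c_B$.

(a) [1] Suppose $c_A+c_B<A+1$ and $T_A\ne\emptyset$. From any initial network, a stable network is reached once a major player has taken a turn and every player has taken a further turn.

(b) If $c_A+c_B\ge A+\sigma$, the game is intractable for every $|T_A|$.

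Moreover, the game with identical players is intractable for every $c_B\ge\sigma$.

*Proof.* (a) A major–minor link always has value at least $A+1$, and a major–major link at least $2A$. These links are therefore always worth adding and are never removed. After its turn, a major player stays adjacent to everyone. From then on, every minor–minor link has value $2<2c_B$. One further turn of each player adds all links with a major endpoint and removes all others.

Part (b) and the last statement follow from Proposition 9 and Lemma 11. ∎

One might hope that these networks never arise when the players build the network themselves. For the distance cost of [1], they can arise. The reason is that a long tail of players makes every link to its attachment point valuable.

**Proposition 14.** Let $f(d)=d$, allow transfers, and assume (3). Every state of the realization in Proposition 9 is reachable from the empty network by improving moves. Consequently, for arbitrarily large $N$, if uniformly random pairs meet and make improving moves, starting from the empty network, then with positive probability they never reach a stable network.

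*Proof.* Let $G$ be the target network and $P=\lfloor2c_B\rfloor$. Order the players as $u_1,\dots,u_N$ so that the last $P+1$ are clients and no switch joins consecutive players. Form the line $u_1u_2\cdots u_N$. Each of its links joins two components, and so has infinite value when added.

For $j=3,\dots,N-P$ in order, add the missing links of $G$ between $u_j$ and earlier players. At this stage $u_{j+1},\dots,u_N$ form a path attached to the rest only at $u_j$. Each new link thus brings its earlier endpoint closer to all of $u_j,\dots,u_N$. Its value is at least $P+1>2c_B$.

Next, add the missing links of the last $P$ clients. All hub–hub links are already present. In $G$, a client has one witness in every other fiber on each of its links, and there are more than $2Q$ fibers. The line spoils only $O(1)$ of these witnesses, because the client has $k$ hubs and its neighbors on the line are clients. So these additions are improving as well, for large $\sigma$.

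The network now consists of $G$ and at most two further links at each player. By Lemma 8(b), these can be removed one at a time.

For the last assertion, take a forced network $G$ whose run is infinite. Random meetings follow the above finite sequence with positive probability. ∎

Distance four is essential to our construction. When only two-hop paths matter, the joint gain of two endpoints nearly equals the change in one global quantity. The discrepancy occurs only on links that lie in no triangle, and counting triangles corrects for it.

**Theorem 15.** Allow monetary transfers, with arbitrary link costs. Consider a sequence of improving moves in which every network satisfies:

1. $f(d(u,v))\le f(3)$ for all distinct players $u,v$;
2. every major player is within two hops of everyone.

Then the sequence repeats no network and has $O(N^4)$ moves.

*Proof.* Let $W$ be the number of unordered pairs at distance at least three. Consider a move on the link $e=uv$. Let $D$ be the value of $W$ without $e$, minus its value with $e$. Let $\varepsilon=1$ if $u$ and $v$ have no common neighbor, and $\varepsilon=0$ otherwise.

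Every pair counted by $D$ contains $u$ or $v$ and consists of minor players. The pair $\{u,v\}$ is counted exactly when $\varepsilon=1$, and it enters both gains. Hence
$$V(e)=\omega_u+\omega_v+a(D+\varepsilon),\qquad 0\le D+\varepsilon\le2N.$$

If $a=0$, the value is constant and each link moves at most once. Otherwise, let $q_e$ be the integer $\lfloor(c_u+c_v-\omega_u-\omega_v)/a\rfloor$, truncated to the interval $[-1,2N]$. An addition requires $D+\varepsilon\ge q_e+1$, and a removal requires $D+\varepsilon\le q_e$.

Let $E$ be the set of links and $T$ the number of triangles. Define
$$\Phi=W+\sum_{e\in E}q_e,\qquad \Psi=2N\Phi+2T-|E|.$$

An addition changes $\Phi$ by $q_e-D\le\varepsilon-1\le0$. If the change is zero, then $\varepsilon=1$, no triangle is created, and $\Psi$ falls by one. Otherwise $\Psi$ changes by at most $-2N+2(N-2)-1<0$.

A removal changes $\Phi$ by $D-q_e\le-\varepsilon\le0$. If the change is zero, then $\varepsilon=0$, a triangle is destroyed, and $\Psi$ changes by at most $-2+1$. Otherwise it changes by at most $-2N+1$.

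Thus the integer $\Psi$ decreases at every move, and $|\Psi|=O(N^4)$. ∎

Both conditions hold, for example, as long as the major players form a clique and every minor player keeps a link to it.

For identical players, the positive and negative results meet. Call $f$ *concave* if its increments are nonincreasing and $f(\infty)=\lim_{d\to\infty}f(d)$.

**Corollary 16.** Let the players be identical, let $f$ be concave, and fix a link cost that is sufficiently large in terms of $f$. Then the dynamics are as follows.

| Distance cost | Basic model | Monetary transfers |
|---|---|---|
| $f(2)=f(3)$ | every run has $O(N^2)$ moves | every run has $O(N^2)$ moves |
| $f(2)<f(3)=f(4)$ | intractable | every run has $O(N^4)$ moves |
| $f(3)<f(4)$ | intractable | intractable |

*Proof.* In the first row every gain equals one, so links are only removed. In the second row $f$ is constant from three onward, so Theorem 15 applies to every run. The basic model in the last two rows is covered by Theorem 12. In the third row concavity gives $a\ge b>0$, and Theorem 13 applies. ∎

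The bilateral Fabrikant game and the connections model, for every $0<\delta<1$, belong to the last row.

## 5. Conclusions

Does bilateral contracting bring a network to rest? In the heterogeneous game with transfers, it does when the direct benefit of a major–minor link covers its cost. Once the cost exceeds that benefit by a constant, links can carry out an arbitrary space-bounded computation, and no choice of playing order prevents this. For identical players with concave distance costs and expensive links, transfers extend the range of guaranteed convergence by exactly one hop.

These are worst-case results. Proposition 14 shows that random play can be trapped, but not that this is likely, and it does not contradict the convergence obtained in [1] under specific rules of growth. The constants $\sigma$ and $\Delta$ have not been optimized, and the window $A+1\le c_A+c_B<A+\sigma$ remains open. So do the cases of survivability constraints and of plans that accept a temporary loss (Dynamic Rule #2a of [1]).

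## References

[1] E. A. Meirom, S. Mannor, and A. Orda, "Strategic formation of heterogeneous networks," arXiv:1604.08179, 2016.

[2] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, "On a network creation game," in *Proc. PODC*, 2003.

[3] J. Corbo and D. Parkes, "The price of selfish behavior in bilateral network formation," in *Proc. PODC*, 2005.

[4] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *J. Econ. Theory*, vol. 71, 1996.

[5] A. Watts, "A dynamic model of network formation," *Games Econ. Behav.*, vol. 34, 2001.

[6] M. O. Jackson and A. Watts, "The evolution of social and economic networks," *J. Econ. Theory*, vol. 106, 2002.

[7] M. O. Jackson and A. Watts, "The existence of pairwise stable networks," *Seoul J. Econ.*, vol. 14, 2001.

[8] F. Bloch and M. O. Jackson, "The formation of networks with transfers among players," *J. Econ. Theory*, vol. 133, 2007.

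[9] B. Kawald and P. Lenzner, "On dynamics in selfish network creation," in *Proc. SPAA*, 2013; arXiv:1212.4797.

[10] A. Fabrikant and C. H. Papadimitriou, "The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond," in *Proc. SODA*, 2008.

[11] M. Hoefer and L. Wagner, "Locally stable marriage with strict preferences," arXiv:1207.1265, 2012.

[12] A. Amit and N. Linial, "Random graph coverings I: General theory and graph connectivity," *Combinatorica*, vol. 22, 2002.

[13] S. Albers, S. Eilts, E. Even-Dar, Y. Mansour, and L. Roditty, "On Nash equilibria for a network creation game," in *Proc. SODA*, 2006.

[14] P. Orponen, "Computing with truly asynchronous threshold logic networks," *Theoret. Comput. Sci.*, vol. 174, 1997.

[15] D. E. Muller and W. S. Bartky, "A theory of asynchronous circuits," in *Proc. Int. Symp. Theory of Switching*, 1959.

## Appendix: Preliminaries

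Asynchronous threshold circuits are known to simulate space-bounded computation [14], and the handshake used below goes back to speed-independent circuits [15]. We give a proof because we need bounded degrees, inhibitory gates only, and at most one excited gate at a time.

Fix a deterministic one-tape machine $\mathcal M$ that stays within the cells of its input and has a PSPACE-complete halting problem. Such a machine is obtained from a linear-space decider for a padded PSPACE-complete language, by looping instead of rejecting. We let $\mathcal M$ begin by running a binary counter on a separate track. It then makes at least $\max\{3,2^n\}$ steps on every input of length $n\ge1$.

**Lemma 17.** There is a constant $\Delta$ for which the following holds. From an input of length $n$ one can compute, in polynomial time, a circuit with $O(n)$ gates and an initial state. In every state reached by flipping excited gates, at most one gate is excited. The sequence of flips is finite if and only if $\mathcal M$ halts, and it has length at least $2^n$.

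*Proof.* Write the successive configurations of $\mathcal M$ one after another, each followed by a separator, and record the machine's state in the scanned cell. This gives a sequence $\xi_1,\xi_2,\dots$ over a fixed alphabet. Put $r=n+2\ge3$. Each symbol is determined by the three symbols around the same position in the previous configuration. So, for a fixed function $\varphi$,
$$\xi_j=\varphi(\xi_{j-r},\xi_{j-r+1},\xi_{j-r+2})\qquad(j>r).$$

*The circuit.* We describe each gate by a rule of the form "on if and only if fewer than $p$ inputs are on". This corresponds to $\theta_g=|I(g)|-p+1$.

There are *cells* $i\in\mathbb Z_{2r+1}$. Cell $i$ contains an *enabling gate* $E_i$. It also contains a *unit* for each triple $\alpha$ such that $\varphi(\alpha)$ does not carry the halting state. The *symbol* of this unit is $\varphi(\alpha)$.

A unit consists of six gates $g_1,\dots,g_6$, and $g_6$ is its *output*. The rules are:

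- For $1\le l\le5$, gate $g_{l+1}$ is on if and only if $g_l$ is off.
- Gate $g_1$ is on if and only if fewer than four of its inputs are on. Its inputs are $g_2,g_4,g_6$, the gate $E_i$, and its *data inputs*. These are, for $l=1,2,3$, the outputs of the units with symbol $\alpha_l$ in cell $i-r+l-1$.
- Gate $E_i$ is on if and only if no output of cell $i+r$ is on.

All in-degrees and out-degrees are bounded by a constant $\Delta$ that depends only on $\mathcal M$.

A unit is *active* if exactly its even gates are on, and *inactive* if exactly its odd gates are on. A cell is *empty* if all its units are inactive. Let $S_j$ denote a state in which:

- each cell $i\in\{j-r,\dots,j-1\}$ has one active unit, whose symbol is $\xi_i$, and all other units are inactive;
- $E_i$ is on exactly for $i\in\{j-r,\dots,j\}$.

We start in $S_{2r+1}$, which is computed from the first three configurations.

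*From $S_j$ to $S_{j+1}$.* In $S_j$, all enabling gates obey their rules. While each cell has at most one output on, an inactive unit is excited only if its enabling gate is on and all three data cells match its triple. An active unit stays active while its enabling gate is on.

The cells $j+1,\dots,j+r$ are empty and disabled. The first data cell of each of the cells $j-r,\dots,j-1$ is one of these empty cells. Thus only cell $j$ can activate a unit, and this remains true until the last flip below. Moreover, only the unit with triple $(\xi_{j-r},\xi_{j-r+1},\xi_{j-r+2})$ can be activated.

If $\xi_j$ carries the halting state, that unit does not exist, and no gate is excited. Otherwise, the following flips occur, each being the only one available.

1. The six gates of that unit flip in order, making it active.
2. Gate $E_{j-r}$, which reads cell $j$, turns off.
3. The active unit of cell $j-r$ has data cells $j+1,j+2,j+3$, which are empty. Only three inputs of its first gate are now on, so its six gates flip in order and it becomes inactive.
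4. Gate $E_{j+1}$, which reads cell $j+r+1\equiv j-r$, turns on.

The resulting state is $S_{j+1}$. Every non-halting symbol after $\xi_{2r}$ therefore takes fourteen flips, and the process stops exactly when the halting state appears. Since $\mathcal M$ makes at least $\max\{3,2^n\}$ steps, each of which contributes $n+1$ symbols, there are at least $2^n$ flips for $n\ge2$. The finitely many inputs of length one are covered by letting $\mathcal M$ idle for a few more initial steps. ∎
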